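# A Short Proof of an Existence Condition for Equilibrium of DC Microgrid with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— A DC microgrid with constant power loads (CPLs) may have several equilibria or none. For a connected resistive network with positive loads and a common reference voltage, Liu, Su, Sun, Yuan and Han gave a piecewise algebraic condition for an explicit voltage box to contain exactly one equilibrium. We give a short, self-contained proof. Their piecewise expression is evaluated at the minimum of a single scalar function, where it reduces to a perfect square. No inequality between radicals is solved, and no fixed-point theorem or M-matrix theory is quoted. The proof covers uniqueness, for which the original argument has a gap. It also identifies the one degenerate case in which the stated strict lower bound is false and becomes an equality. The same formulas show that the optimized condition is necessary up to equality, and they remove one hypothesis from the stability test at this equilibrium.

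*Index Terms*— DC microgrid, constant power load, solvability, fixed point, uniqueness, stability.

## I. Introduction

Loads in a DC microgrid are often fed through tightly regulated converters, so they draw a fixed power whatever their voltage. With $m$ such CPLs, a steady state must satisfy $m$ coupled quadratic equations. These have no solution when the demand is too high, and a designer needs conditions that exclude this.

Several approaches are available. A necessary condition in the form of a linear matrix inequality (LMI) is given in [1], and a sufficient condition is obtained by contraction in [2]. Liu et al. [3] exploit an increasing map and obtain a family of sufficient conditions, indexed by a positive vector, that includes the condition of [2]. This is their main result, [3, Theorem 2]. Later studies use monotone iterations [4], monotone differential equations [5], nested intervals [6] and monotone convergence [7]. An exact LMI characterization is developed in [8].

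Two questions are addressed here.

1) Where does the piecewise formula in [3, Theorem 2] come from, and can it be used without solving inequalities between radicals?
2) Why is the equilibrium in the stated box unique?

For the model of [3], recalled in Section III, the answers give the following.

- A short proof of [3, Theorem 2], with the same hypothesis and the same box. Its strict lower bound is proved whenever it is true. In the remaining case, which includes $m=1$, the equilibrium is the lower corner of the box.
- A converse: the optimized condition is necessary, up to equality, for an equilibrium with positive load voltages.
- A proof that, at this equilibrium, the first of the two matrix inequalities in [3, Theorem 3] suffices for stability.

Section II fixes notation and proves an elementary lemma, and Section III recalls the model. The main proof is in Section IV. Section V treats stability, Section VI gives two exact examples, and Section VII concludes.

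## II. Preliminaries and Notation

**Definition 1.** The symbols $\prec,\preceq,\succ,\succeq$ compare vectors or matrices entry by entry, whereas $M>0$ means that $M$ is symmetric positive definite. The products $xy$ and quotients $x/y$, $1/x$ of vectors are entrywise. The all-ones vector in $R^m$ is $1_m$, and $O$ is a zero matrix.

**Definition 2.** Given an $m\times m$ matrix $A\succ O$ and a vector $\zeta\in R^m$, let

$$F(x)=\zeta-A(1/x),\qquad x\succ0. \tag{1}$$

A vector $w\succ0$ is a *subsolution* if $w\preceq F(w)$, and a *strict subsolution* if $w\prec F(w)$.

The following lemma is classical in substance. Existence and uniqueness are a special case of results on increasing concave maps [9], [10], and the extremal-ratio argument goes back to Krasnosel'skii [11]. For the map (1) a direct proof is brief.

**Lemma 1.** If $z$ is a strict subsolution, then $F$ has exactly one fixed point $x^*\succ z$. Moreover, $x^*\prec\zeta$, and every subsolution $w\ne x^*$ satisfies $w\prec x^*$.

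**Proof.** All values of $F$ are $\prec\zeta$, and $F$ is increasing because

$$F(x)-F(y)=A\,\frac{x-y}{xy}. \tag{2}$$

By induction, the sequence $\zeta,F(\zeta),F(F(\zeta)),\dots$ decreases and stays above every subsolution. Its limit $x^*\succeq z$ is therefore a fixed point that lies above every subsolution $w$. If $w\neq x^*$, then (2) and $A\succ O$ give $w\preceq F(w)\prec F(x^*)=x^*$. In particular, $z\prec x^*$.

Suppose that $y\succ z$ is another fixed point. Then $y\prec x^*$, so there is a least $s>0$ with $x^*-y\preceq s(y-z)$. Using (2) twice,

$$x^*-y=A\,\frac{x^*-y}{x^*y}\preceq sA\,\frac{y-z}{yz}=s\,(y-F(z))\prec s\,(y-z).$$

This contradicts the minimality of $s$. ∎

## III. DC-Microgrid Model and Control Scheme

The model is that of [3]. There are $n\ge1$ sources and $m\ge1$ CPLs, joined by resistive cables that form a connected graph. The conductances are $g_{ij}=g_{ji}\ge0$. The admittance matrix $Y$ is the positive semidefinite Laplacian given by $(Yw)_i=\sum_j g_{ij}(w_i-w_j)$.

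Under virtual-resistance and virtual-inductance control, the sources obey

$$X\frac{d\tilde i_L}{dt}=u_{\rm ref}1_n-K\tilde i_L-u_S,\qquad C\frac{du_S}{dt}=\tilde i_L-i_S. \tag{3}$$

Here $u_{\rm ref}>0$ is the reference voltage, and $\tilde i_L$, $u_S$, $i_S$ are the inductor currents, output voltages and output currents. The diagonal matrices $X$, $K=\mathrm{diag}\{k_i\}$ and $C$ contain the virtual inductances, virtual resistances and capacitances, all positive.

The load voltages $u_L$ and currents $i_L$ satisfy

$$\begin{bmatrix}i_S\\ i_L\end{bmatrix}=Y\begin{bmatrix}u_S\\ u_L\end{bmatrix},\qquad Y=\begin{bmatrix}Y_{SS}&Y_{SL}\\ Y_{LS}&Y_{LL}\end{bmatrix},\qquad i_L=-\Theta(1/u_L), \tag{4}$$

where $\Theta=\mathrm{diag}\{P_i\}$ contains the load powers $P_i>0$.

## IV. Existence of Equilibrium of DC Microgrid

### A. Problem Formulation

In steady state, (3) gives $\tilde i_L=i_S=K^{-1}(u_{\rm ref}1_n-u_S)$. Since $Y1_{n+m}=0$, (4) becomes

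$$\Gamma\begin{bmatrix}u_{\rm ref}1_n-u_S\\ u_{\rm ref}1_m-u_L\end{bmatrix}=\begin{bmatrix}0\\ \Theta(1/u_L)\end{bmatrix},\qquad \Gamma=\begin{bmatrix}K^{-1}+Y_{SS}&Y_{SL}\\ Y_{LS}&Y_{LL}\end{bmatrix}. \tag{5}$$

The only network property needed for existence follows from the usual discrete minimum principle.

**Proposition 1.** The matrix $\Gamma$ is invertible and $\Gamma^{-1}\succ O$.

**Proof.** Let $\Gamma w\succeq0$, and suppose that the smallest entry $w_i$ is nonpositive. The entry $(\Gamma w)_i$ is the sum of the terms $g_{ij}(w_i-w_j)$ and, if $i$ is a source, the term $w_i/k_i$. All these terms are nonpositive, so all vanish. The minimum thus spreads to the neighbors of $i$ and then to every node, and at a source it must be zero. Hence $\Gamma w\succeq0$ implies $w\succ0$ or $w=0$. Applied to $\pm w$ with $\Gamma w=0$, this gives invertibility. Applied to the columns of $\Gamma^{-1}$, it gives positivity. ∎

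The lower right block of $\Gamma^{-1}$ is $Y_1^{-1}$, where $Y_1=Y_{LL}-Y_{LS}(K^{-1}+Y_{SS})^{-1}Y_{SL}$. By (5), equilibria with positive load voltages correspond one-to-one to positive solutions of

$$u_L=F(u_L),\qquad\text{with }A=Y_1^{-1}\Theta\succ O,\quad \zeta=u_{\rm ref}1_m. \tag{6}$$

This is equation (15) of [3].

### B. Related Results

Let $a_i$ be the $i$th row of $A$. For a vector $q\succ0$, put $\xi=1/q$ and $c_{ij}=(a_iq)/q_j$, where $a_iq$ is the $i$th entry of $Aq$. Define

$$f_{ij}(q)=\begin{cases}4\max\{c_{ii},c_{jj}\}&\text{if }c_{ij}+c_{ji}\le2\max\{c_{ii},c_{jj}\},\\[1ex] \dfrac{(c_{ij}-c_{ji})^2}{c_{ij}+c_{ji}-c_{ii}-c_{jj}}&\text{otherwise.}\end{cases} \tag{7}$$

The condition of Liu et al. is

$$u_{\rm ref}^2>\max_{1\le i,j\le m}f_{ij}(q). \tag{8}$$

Since $f_{ii}=4c_{ii}$, it makes the following numbers real:

$$h_i=\frac{q_i}{2}\Big(u_{\rm ref}+\sqrt{u_{\rm ref}^2-4c_{ii}}\Big),\qquad h=\min_i h_i. \tag{9}$$

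Theorem 2 of [3] asserts that, under (8), exactly one fixed point satisfies $h\xi\prec u_L^*\prec\zeta$.

The proof in [3] seeks a strict subsolution on the ray $\{t\xi:t>0\}$, an idea that we keep. It finds an interval of admissible $t$ for each load and reduces their common intersection to pairwise intersections. It then solves an inequality containing a product of two radicals, case by case, to reach (7).

Finally, it quotes Tarski's theorem with a uniqueness clause. That clause is not in [12] and is false. For example, the strictly increasing map $x+\frac12\sin x$ moves both ends of $[\pi/2,7\pi/2]$ inward and has three fixed points there.

The shortest complete proof that we can assemble from earlier work is that computation followed by Du's theorem [9]. The results in [4], [5], [8] describe the high-voltage solution, but to apply them one must still interpret (7) and compare the solution with $h\xi$. Uniqueness under sufficient solvability conditions is also reported in [6]. Our comparison is with the arXiv text of [3], and our descriptions of [6], [7] rely on their abstracts and keywords.

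### C. Sufficient Condition for Existence of Equilibrium

**Theorem 1.** For the microgrid of Section III, let $q\succ0$ satisfy (8). Then $F$ has exactly one fixed point $u_L^*\succeq h\xi$. Moreover,

1) if $h_1,\dots,h_m$ are not all equal, then $h\xi\prec u_L^*\prec\zeta$;
2) if they are all equal, then $h\xi=u_L^*\prec\zeta$.

**Proof.** For $t>0$, the $i$th entry of $F(t\xi)-t\xi$ is $u_{\rm ref}-p_i(t)$, where

$$p_i(t)=\frac{t}{q_i}+\frac{a_iq}{t}. \tag{10}$$

*Step 1: a strict subsolution.* The continuous function $\max_ip_i(t)$ tends to infinity as $t\to0$ and as $t\to\infty$, so it attains a minimum $2v$ at some $t_0$. Call $i$ *active* if $p_i(t_0)=2v$, and in that case write the two summands as

$$\frac{t_0}{q_i}=v+e_i,\qquad \frac{a_iq}{t_0}=v-e_i.$$

For active $i,j$ we have $c_{ij}=(v-e_i)(v+e_j)$, so

$$c_{ii}=v^2-e_i^2,\qquad c_{ij}+c_{ji}=2v^2-2e_ie_j,\qquad c_{ij}-c_{ji}=2v(e_j-e_i). \tag{11}$$

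The active slopes $p_i'(t_0)=2e_i/t_0$ cannot be all positive or all negative, since a small change of $t_0$ would then lower the maximum. Hence $e_i=0$ for some active $i$, or $e_ie_j<0$ for some active pair. In the first case, $f_{ii}=4v^2$. In the second, $c_{ij}+c_{ji}>2v^2\ge2\max\{c_{ii},c_{jj}\}$, and so

$$f_{ij}=\frac{4v^2(e_i-e_j)^2}{(e_i-e_j)^2}=4v^2.$$

Either way, (8) gives $2v<u_{\rm ref}$. Thus $z=t_0\xi$ is a strict subsolution, and Lemma 1 provides a unique fixed point $u_L^*\succ z$, with $u_L^*\prec\zeta$.

*Step 2: the lower corner.* The equation $p_i(t)=u_{\rm ref}$ is a quadratic whose larger root is $h_i$, and $p_i<u_{\rm ref}$ holds exactly on the open interval between its roots. That interval contains $t_0$ for every $i$. Hence $t_0<h\le h_i$, and $p_i(h)\le u_{\rm ref}$, with equality exactly when $h=h_i$.

So $h\xi$ is a subsolution with $h\xi\succ z$, and it is a fixed point exactly when all the $h_i$ are equal. By Lemma 1, $h\xi=u_L^*$ in that case and $h\xi\prec u_L^*$ otherwise. Any fixed point $\succeq h\xi$ is $\succ z$, so it equals $u_L^*$. ∎

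**Remark 1:** Statement 1) is [3, Theorem 2], with uniqueness on a larger set. Statement 2) shows that in the remaining case the open box contains no fixed point, so the strict inequality printed in [3] must be corrected there. Case 1 of Section VI is an instance. By Lemma 1, $u_L^*$ also exceeds every other positive fixed point in each entry.

**Remark 2:** The new ingredient is Step 1. It is standard that a one-dimensional minimax is determined by at most two active functions. The gain comes from evaluating (7) only for those two, where the signs of the slopes select the branch and the quotient cancels. This replaces both the intersection argument and the radical inequality of [3].

The identities (11) also give a converse.

**Corollary 1.** Let $\tau=\inf_{q\succ0}\max_{i,j}\sqrt{f_{ij}(q)}$. The microgrid of Section III has an equilibrium with positive load voltages if $u_{\rm ref}>\tau$, and has none if $u_{\rm ref}<\tau$.

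**Proof.** The first claim follows from Theorem 1. For the second, let $x\succ0$ be a fixed point and take $q=1/x$. Then $p_i(1)=u_{\rm ref}$ for all $i$. The derivation of (11) did not use minimality, so (11) holds for every pair with $t_0=1$ and $2v=u_{\rm ref}$. The first branch of (7) is then at most $4v^2$, and the second, when it applies, equals $4v^2$. Hence $\tau\le u_{\rm ref}$. ∎

**Remark 3:** Exact solvability criteria of other forms are known [8], as are minimax formulas for saddle-node points [13]. Corollary 1 shows that the optimized condition (26) of [3] already gives the exact threshold, in agreement with the numerical results reported there.

## V. Stability Analysis of DC Microgrid

### A. Small-signal Model around Equilibrium

As in [3], take $X=bK$ with $b>0$. Put

$$D=\Theta\,\mathrm{diag}\{u_L^*\}^{-2},\qquad Y_{eq}=Y_{SS}-Y_{SL}(Y_{LL}-D)^{-1}Y_{LS}.$$

Linearizing (4) gives $\Delta i_L=D\Delta u_L$ and hence $\Delta i_S=Y_{eq}\Delta u_S$. Then (3) becomes

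$$bK\frac{d\Delta\tilde i_L}{dt}=-K\Delta\tilde i_L-\Delta u_S,\qquad C\frac{d\Delta u_S}{dt}=\Delta\tilde i_L-Y_{eq}\Delta u_S. \tag{12}$$

### B. Stability Condition

**Theorem 2.** Assume (8), and let $u_L^*$ be the equilibrium of Theorem 1. Then $Y_{eq}$ is well defined and $K^{-1}+Y_{eq}>0$. If $b>0$ and $C+bY_{eq}>0$, then (12) is asymptotically stable.

The proof, given in the Appendix, reuses the strict subsolution $z$. Theorem 3 of [3] assumes in addition that $K^{-1}+bY_{eq}>0$, which is therefore unnecessary at this equilibrium.

## VI. Case Study

Both examples can be checked by hand.

**Case 1: the degenerate case.** Take one source with $k_1=1/2$, one cable of resistance $1/2$, one load of power $2$, and $u_{\rm ref}=3$. Then $F(x)=3-2/x$. For every $q>0$ we have $f_{11}=8<9$ and $h\xi=2$. The fixed points are $1$ and $2$. Thus $u_L^*=h\xi$, and the open interval $(2,3)$ contains no equilibrium.

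**Case 2: the second branch of (7).** Take one source with $k_1=1$, joined to each of two unit loads by a cable of resistance $3$. Let $u_{\rm ref}=6$ and $q=[1\ \ 4]^T$. Then

$$A=\begin{bmatrix}4&1\\1&4\end{bmatrix},\qquad p_1(t)=t+\frac8t,\qquad p_2(t)=\frac t4+\frac{17}t.$$

The two curves cross with slopes of opposite sign at $t_0=\sqrt{12}$, and $4v^2=100/3=f_{12}$. Since $f_{11}=32$ and $f_{22}=17$, condition (8) holds. We obtain $h\xi=[4\ \ 1]^T$ and $u_L^*=[5\ \ 5]^T$. The other fixed points are $[1\ \ 1]^T$ and $\frac14[9\pm\sqrt{33}\ \ \ 9\mp\sqrt{33}]^T$, and all lie outside the box.

The Jacobian of $F$ at $h\xi$ is a positive matrix with a diagonal entry equal to $4$, so its spectral radius exceeds $1$. Hence $F$ is not a contraction on the box in any norm, although its fixed point there is unique.

## VII. Conclusions

The existence condition of [3] guarantees that the best point on the ray $\{t\xi\}$ is a strict subsolution, and three quadratic identities verify this. A decreasing sequence then gives the equilibrium, and one ratio estimate gives its uniqueness in the box. The lower bound is strict unless all the $h_i$ coincide. For the same model, these formulas also show that the optimized threshold is exact and shorten the stability test at this equilibrium.

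## Appendix. Proof of Theorem 2.

**Proof.** We first show that $Y_1-D>0$. This is the static stability property of the high-voltage solution studied in [5], [8]. Write $x=u_L^*$, and let $w=x-z\succ0$ with $z$ from Step 1. By (2),

$$Y_1^{-1}Dw=A\,\frac{x-z}{x^2}\preceq A\,\frac{x-z}{xz}=x-F(z)\prec w.$$

The nonnegative matrix $\mathrm{diag}\{w\}^{-1}Y_1^{-1}D\,\mathrm{diag}\{w\}$ thus has row sums below $1$. So all eigenvalues of $Y_1^{-1}D$ have modulus below $1$. Since $\Gamma$ is positive semidefinite and invertible, $\Gamma>0$ and $Y_1>0$. The symmetric matrix $Y_1^{-1/2}DY_1^{-1/2}$ is similar to $Y_1^{-1}D$, and hence $Y_1-D>0$.

The matrix $\Gamma-\mathrm{diag}\{O,D\}$ has the positive definite upper left block $K^{-1}+Y_{SS}$, with Schur complement $Y_1-D$. It is therefore positive definite. So are its lower right block $Y_{LL}-D$ and the corresponding Schur complement $K^{-1}+Y_{eq}$.

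The last step is the standard quadratic eigenvalue argument, also used in [3]. Let $\lambda$ be an eigenvalue of (12), with an eigenvector whose current part is $\alpha$ and whose voltage part is $\gamma$. Then $\alpha=(\lambda C+Y_{eq})\gamma$, so $\gamma\ne0$, and $(b\lambda+1)\alpha+K^{-1}\gamma=0$. Eliminating $\alpha$ gives

$$\big[\lambda^2bC+\lambda(C+bY_{eq})+(K^{-1}+Y_{eq})\big]\gamma=0.$$

Multiplying by the conjugate transpose of $\gamma$ yields a scalar quadratic equation for $\lambda$ with three positive coefficients. Hence $\mathrm{Re}\,\lambda<0$. ∎
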